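\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\tilde{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\xt}{\bm{x}_{\mathrm{test}}}
\newcommand{\q}{\bm{q}}
\newcommand{\bv}{\bm{v}}
\newcommand{\be}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bu}{\bm{u}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rnl}{\rho_{\mathrm{nonlinear}}}

\newcounter{result}
\newcounter{lem}
\newenvironment{result}[1]{\refstepcounter{result}%
\begin{tcolorbox}[breakable,sharp corners,colback=blue!3,colframe=blue!35!black,
title={Result~\theresult: #1}]}{\end{tcolorbox}}
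\newenvironment{lem}[1]{\refstepcounter{lem}%
\begin{tcolorbox}[breakable,sharp corners,colback=blue!3,colframe=blue!35!black,
title={Lemma~\thelem: #1}]}{\end{tcolorbox}}

\title{Can choosing the examples teach\\ linear attention a nonlinear task?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On independently sampled prompts, a reduced linear-attention block treats the nonlinear Hermite modes of a single-index target as label noise. We determine how much of this noise can be removed by choosing the context for each query, without seeing any labels, from a pool of $N=e^{o(d)}$ random covariates. We assume isotropic Gaussian covariates and test tasks, label noise of variance $\rho>0$, context length proportional to the dimension $d$, and a parameter matrix with no dominant singular direction. The answer depends on this matrix through one number $\chi\in[0,1]$, which measures its distance from the multiples of the identity. If $a_j$ are the Hermite coefficients of the link, no selection rule has asymptotic error below $\rho+\sum_{j\ge2}a_j^2(1-\chi^j)$. An explicit rule approaches this bound when $\log N=d^{1-o(1)}$ and a scalar output gain is tuned. For $\chi>0$, mode $m\ge2$ becomes accessible at $\log N\asymp d^{1-1/m}$, and we compute the optimal error across each of these thresholds. For a link with $a_1\ne0$ and a block pretrained on infinitely many prompts from $\kappa d$ isotropic tasks, $\chi\to(1-\kappa)_+$ at long context. Selection thus reverses the task-diversity transition: a memorising block can be made to predict nonlinear modes of new tasks, and a generalising block cannot.
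\end{abstract}

\section{Introduction}

The reduced linear-attention block is one of the few models of in-context learning (ICL) whose test error can be computed in high dimensions. For linear tasks it exhibits a transition from memorisation to generalisation as the number of pretraining tasks passes the dimension \citep{lu2025}. \citet{letey2026nonlinear} recently extended this theory to single-index targets. By matching moments, they derive a nonlinearity--noise equivalence: the block responds to the linear Hermite mode of the link, and the other modes add to the label noise. The resulting error floor survives any amount of pretraining data or task diversity.

Known ways around this floor change the architecture. \citet{sun2025} prove that masked linear attention of any depth is no better than the best affine predictor on independent Gaussian prompts, and overcome this with feed-forward layers. \citet{oko2024} and \citet{gu2026} use nonlinear embeddings or readouts. There is another possibility. True noise is unpredictable, whereas the nonlinear part of a label is a function of the covariate, so examples chosen to suit the query carry information about it. Query-dependent contexts have been analysed for linear attention on linear tasks, using Gaussian models of retrieval \citep{guo2025} and of sequential correlation \citep{letey2026sequential}. \citet{zhu2026} study retrieval as domain adaptation. To our knowledge, no earlier result says whether example selection lets linear attention pass the nonlinear floor.

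We answer this question with a lower bound over all label-blind selection rules and a matching construction. Two obstacles appear. The first is the size of the pool: the $m$th Hermite mode requires $\exp(\Omega(d^{1-1/m}))$ candidates. The second comes from attention itself and persists for every subexponential pool. The block weights each example by one linear coordinate of that example, and the direction used for weighting is unavailable for nonlinear prediction. A block that is optimal on independent prompts uses the direction of the query, so its floor cannot be lowered. Other blocks leave part of the query free, and they can learn exactly the nonlinear structure carried by that part.

Our construction borrows two ideas. Placing observations at Chebyshev points to estimate a leading coefficient, or to extrapolate, is classical in optimal design \citep{kiefer1959,hoel1964}. Keeping a running sum small by a restoring drift is standard in online vector balancing; see, e.g., \citet{alweiss2021}. The lower bound starts from the kernel-matrix theorem of \citet{elkaroui2010}, from which we derive a one-sided estimate that holds for all subsets of the pool at once.

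\section{Setup}

\paragraph{Tasks and link function.}
We use the data model of \citet{letey2026nonlinear} with isotropic test tasks. A covariate $\x$ has label $y=f(\w^\top\x)+\varepsilon$, where $\w\sim\cN(\bm0,I_d)$ is shared within a prompt and the noises $\varepsilon\sim\cN(0,\rho)$ are independent. We assume that $\rho>0$ and that $f$ is measurable with at most polynomial growth. Let $h_j$ be the orthonormal Hermite polynomials, let $g\sim\cN(0,1)$, and put
\[
a_j=\E[f(g)h_j(g)],\qquad
\rho_f=\rho+\sum_{j\ge0}a_j^2,\qquad
\bar\rho=\rho+\sum_{j\ge2}a_j^2 .
\]
The floor for independent prompts is $\rnl=\bar\rho+a_0^2$. It equals $\bar\rho$ for centred links such as $\sin$ and $\tanh$.

\paragraph{Proportional limit.}
Contexts have length $\ell$, and we take $d\to\infty$ with $\ell/d\to\alpha\in(0,\infty)$. The link and the noise variance are fixed.

\paragraph{Reduced linear-attention predictor.}
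Write the parameter matrix as $\Gamma=[A\ \ \bm b]\in\R^{d\times(d+1)}$. Given examples $(\x_i,y_i)_{i\le\ell}$ and a query $\xt$, the block predicts
\begin{equation}
\widehat y_{\mathrm{test}}=\sum_{i=1}^\ell c_iy_i+(\bm b^\top\xt)\,\frac1\ell\sum_{i=1}^\ell y_i^2,
\qquad c_i=\frac d\ell\,\xt^\top A\x_i .
\label{eq:predictor}
\end{equation}
We call a sequence of such matrices \emph{admissible} if
\[
\|\Gamma\|_{\mathrm{op}}=o(\sqrt d),\qquad
\frac{\tr A}{d}\to\gamma_1,\qquad
\frac{\tr(AA^\top)}{d}\to\gamma_2\in(0,\infty).
\]
Its \emph{anisotropy} is
\begin{equation}
\chi=1-\gamma_1^2/\gamma_2\in[0,1].
\end{equation}
This is the limiting fraction of $\|A\|_F^2$ that is orthogonal to the identity. It is unchanged when $\Gamma$ is multiplied by a scalar gain $\theta\ne0$.

\paragraph{Selected prompts.}
The query $\xt$ and a pool $\z_1,\dots,\z_N$ are drawn independently from $\cN(\bm0,I_d/d)$, independently of $\w$, with $N\ge\ell$. A \emph{selector} chooses $\ell$ distinct pool elements to serve as $\x_1,\dots,\x_\ell$, and these are then labelled. The selector knows the query, the pool, $\Gamma$, $f$ and $\rho$, and has unlimited computation. It sees neither the task nor any label, so all information about the task passes through \eqref{eq:predictor}. Define
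\[
\cE_N(\Gamma)=\inf_{\text{selectors}}\E\big[(y_{\mathrm{test}}-\widehat y_{\mathrm{test}})^2\big].
\]
This is nonincreasing in $N$, and $N=\ell$ gives the usual ICL error. For the error with a tuned gain, we write $e_N^*(\Gamma)=e$ when
\[
\inf_{\theta\ne0}\liminf_{d\to\infty}\cE_N(\theta\Gamma)
=\inf_{\theta\ne0}\limsup_{d\to\infty}\cE_N(\theta\Gamma)=e .
\]

\section{Theoretical results and analysis}

Define
\begin{equation}
e_{\mathrm{floor}}(\chi)=\rho+\sum_{j\ge2}a_j^2\,(1-\chi^j).
\end{equation}

\begin{result}{The error floor under example selection}\label{res:floor}
Let $\Gamma$ be admissible and $\log N=o(d)$. Then
\[
\liminf_{d\to\infty}\cE_N(\Gamma)\ge e_{\mathrm{floor}}(\chi).
\]
If in addition $\log N=d^{1-o(1)}$, then $e_N^*(\Gamma)=e_{\mathrm{floor}}(\chi)$. For such pools, if $\gamma_1>0$, the block with its gain unchanged satisfies
\[
\limsup_{d\to\infty}\cE_N(\Gamma)\le e_{\mathrm{floor}}(\chi)+\bar\rho\,\gamma_1/\alpha .
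\]
\end{result}

The lower bounds in this section are proved in Appendix~\ref{app:lower} and the upper bounds in Appendix~\ref{app:upper}. To see where $\chi^j$ comes from, let $\bv$ be the direction of $A^\top\xt$. The weight $c_i$ is proportional to $\bv^\top\x_i$, and label noise forces $\sum_ic_i^2$ to be bounded. The examples must therefore stay close to the hyperplane $\bv^\perp$, where they reveal only the first-order dependence of the target on $\bv$. The projection of the query onto this hyperplane has squared length close to $\chi$, and it carries a fraction $\chi^j$ of mode $j$.

For a centred nonlinear link and $\chi>0$, we have $e_{\mathrm{floor}}(\chi)<\rnl$. No predictor reaches such an error for a linear teacher with noise variance $\rnl$. The nonlinearity--noise equivalence therefore relies on how the prompt is sampled, as well as on the architecture.

\paragraph{Thresholds in pool size.}
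For a finite signed measure $\nu$ on $[-1,1]$, write $\|\nu\|$ for its total variation and $\nu(t^j)=\int t^j\,d\nu$. Let $\mathcal M_m$ be the space of such measures with $\nu(t^j)=0$ whenever $0\le j<m$ and $a_j\ne0$. Set
\begin{equation}
V(\nu)=\bar\rho\,\|\nu\|^2+\alpha a_2^2\,\nu(1)^2,
\qquad
S_m=\sup_{0\ne\nu\in\mathcal M_m}\frac{\nu(t^m)^2}{V(\nu)} .
\end{equation}

\begin{result}{Optimal error at the $m$th threshold}\label{res:stair}
Let $\Gamma$ be admissible, fix an integer $m\ge2$, and suppose that $\log N/d^{1-1/m}\to\beta\in(0,\infty)$. Then
\begin{equation}
e_N^*(\Gamma)=\bar\rho-\sum_{j=2}^{m-1}a_j^2\chi^j-a_m^2\chi^m\frac{\Theta}{1+\Theta},
\qquad \Theta=\alpha(2\beta)^ma_m^2S_m .
\label{eq:stair}
\end{equation}
We always have $4^{1-m}\le\bar\rho S_m\le1$. If $a_j\ne0$ for every $0\le j<m$ with the parity of $m$, then $\bar\rho S_m=4^{1-m}$.
\end{result}

The error thus falls in steps, as it does for kernel regression at polynomial sample sizes \citep{ghorbani2021}. Here the number of labels stays proportional to $d$. A pool offers displacements of at most $r=\sqrt{2\log N/d}$ along a given direction, so $\ell$ examples detect mode $m$ when $\ell r^{2m}$ is of order one. Their weights must also cancel the much larger signals from the lower modes, which accounts for the Chebyshev factor $4^{1-m}$. The noise level in $V$ is $\bar\rho$ rather than $\rho$: even modes that are being learned still act as noise in the context labels.

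Let $m_*$ be the smallest $j\ge2$ with $a_j\ne0$. Sending $\beta\to0$ and using monotonicity in $N$ shows that the floor $\bar\rho$ holds for every selector whenever $\log N=o(d^{1-1/m_*})$. By \eqref{eq:stair}, this range cannot be enlarged if $\chi>0$ and the gain is tuned. For $\sin$ and $\tanh$, the two links simulated by \citet{letey2026nonlinear}, the threshold is $\log N\asymp d^{2/3}$, and there $\Theta=\alpha\beta^3a_3^2/(2\rnl)$.

\paragraph{Reversal of the task-diversity transition.}
It remains to relate $\chi$ to pretraining. Draw $k$ tasks independently from $\cN(\bm0,I_d)$, with $k/d\to\kappa\in(0,\infty)$. Let $\Gamma^*$ minimise the expected squared error on independent prompts whose task is uniform among these $k$. This is ridgeless pretraining on infinitely many prompts. Test tasks are always new.

\begin{result}{Anisotropy, independent prompts and task diversity}\label{res:pretrain}
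(a) For every admissible $\Gamma$, the error on independent prompts is
\[
e_\ell^*(\Gamma)=\rho_f-(1-\chi)\,\frac{a_1^4}{a_1^2+\rho_f/\alpha}.
\]
(b) If $a_1\ne0$, then $\Gamma^*$ is almost surely admissible, with
\[
\gamma_p=\int\Big(\frac{t}{t+\rho_f/(\alpha a_1^2)}\Big)^p\,d\pi_\kappa(t),\qquad p=1,2,
\]
where $\pi_\kappa$ is the Marchenko--Pastur law with mean $1$ and variance $1/\kappa$. In particular $\chi>0$, and $\chi\to(1-\kappa)_+$ as $\alpha\to\infty$.

\smallskip
(c) Suppose that $a_1\ne0$, $\log N=o(d)$ and $\log N=d^{1-o(1)}$. Take upper or lower limits as $d\to\infty$, almost surely in the pretraining tasks, and then let $\alpha\to\infty$. With no change of gain,
\[
\cE_\ell(\Gamma^*)\to\rnl+a_1^2(1-\kappa)_+,
\qquad
\cE_N(\Gamma^*)\to\bar\rho-\sum_{j\ge2}a_j^2(1-\kappa)_+^j .
\]
\end{result}

The proof is in Appendix~\ref{app:pretrain}. The statements about independent prompts and $\Gamma^*$ are population-level calculations of the kind made by \citet{lu2025} and \citet{letey2026nonlinear}. Combined with Result~\ref{res:floor}, they give an exact trade-off. A block captures a fraction $1-\chi$ of the attainable linear signal on independent prompts, and a fraction $\chi^j$ of the $j$th nonlinear mode on optimally selected prompts. In the limit of part (c), a block with $\kappa\ge1$ generalises on the linear mode and cannot be made to learn any higher one. A block with $\kappa<1$ is worse on independent prompts, but for a nonlinear link it is strictly better on selected ones. As $\kappa\to0$, its error on selected prompts tends to the label noise $\rho$.

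\section{Conclusion}

We have determined how far label-blind selection from a subexponential pool can lower the nonlinear error floor of a reduced linear-attention block. The floor $\bar\rho$ is robust: it holds for every pool with $\log N=o(\sqrt d)$, and for every subexponential pool when $\chi=0$. For $\chi>0$ the same block, with a tuned gain, learns nonlinear modes one at a time as the pool grows, up to a fraction $\chi^j$ of mode $j$. We have not treated anisotropic test tasks or noiseless labels. We have also not computed $\chi$, or verified admissibility, for pretraining on finitely many prompts.

\clearpage
\appendix

\section{The error conditional on the covariates}\label{app:prelim}

Norms of vectors and tensors are Euclidean unless marked otherwise. We write $P_U$ for the orthogonal projection onto a subspace $U$, and use the convention $0^0=1$.

\paragraph{Typical queries.}
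The variances of $\|A^\top\xt\|^2$, $\xt^\top A\xt$ and $\bm b^\top\xt$ are at most $2\|A\|_{\mathrm{op}}^2\|A\|_F^2/d^2$, $2\|A\|_F^2/d^2$ and $\|\bm b\|^2/d$, respectively. All three vanish for admissible $\Gamma$. Hence there are sets $\mathcal Q_d$ of queries, with probability tending to one, on which uniformly
\[
\|\xt\|\to1,\qquad\|A^\top\xt\|^2\to\gamma_2,\qquad\xt^\top A\xt\to\gamma_1,\qquad\bm b^\top\xt\to0 .
\]
For $\xt\in\mathcal Q_d$, put $\q=\xt/\|\xt\|$ and $\bv=A^\top\xt/\|A^\top\xt\|$. Choose a unit vector $\be\perp\bv$, depending only on the query, such that $\q$ lies in $\Pi=\operatorname{span}(\bv,\be)$ and $\q^\top\be\ge0$. Then
\begin{equation}
\q^\top\bv\to\gamma_1/\sqrt{\gamma_2},\qquad\q^\top\be\to\sqrt\chi .
\label{eq:angles}
\end{equation}
In particular, for fixed $j$ and bounded $\mu$,
\begin{equation}
\|\mu\,\be^{\otimes j}-a\,\q^{\otimes j}\|^2=(\mu-a\chi^{j/2})^2+a^2(1-\chi^j)+o(1).
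\label{eq:pythagoras}
\end{equation}

\paragraph{Hermite expansion.}
The map $\sigma\mapsto f(\sigma g)$ is continuous from $[1/2,2]$ to $L^2$. This is clear for continuous $f$ of compact support. It follows in general by approximation in $L^2(\cN(0,4))$, since the densities of $\cN(0,\sigma^2)$ are at most four times that of $\cN(0,4)$. Consequently
\[
a_j(\sigma):=\sigma^{-j}\,\E[f(\sigma g)h_j(g)]\to a_j\qquad\text{as }\sigma\to1 .
\]

\begin{lem}{Conditional error}\label{lem:risk}
Fix $\xt\in\mathcal Q_d$, nonzero covariates $\x_i$ and weights $\bc\in\R^\ell$. Let $R$ be the mean square of $f(\w^\top\q)+\varepsilon_{\mathrm{test}}-\sum_ic_iy_i$ over the task and the noise. Then
\begin{equation}
R=\rho(1+\|\bc\|^2)+\sum_{j\ge0}\|T_j-a_j\q^{\otimes j}\|^2,
\qquad T_j=\sum_ic_i\,a_j(\|\x_i\|)\,\x_i^{\otimes j}.
\label{eq:risk}
\end{equation}
If $\bc$ is given by \eqref{eq:predictor} and all $\|\x_i\|\le2$, the conditional root mean square error of the block is $\sqrt R+o(1)$, uniformly.
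\end{lem}

\begin{proof}
In $L^2$ we have $f(\w^\top\x)=\sum_j\|\x\|^ja_j(\|\x\|)\,h_j(\w^\top\x/\|\x\|)$. For unit vectors $\x,\x'$, we have $\E[h_j(\w^\top\x)h_{j'}(\w^\top\x')]=\delta_{jj'}\langle\x^{\otimes j},\x'^{\otimes j}\rangle$. This gives \eqref{eq:risk}. By the triangle inequality in $L^2$, the error of the block differs from $\sqrt R$ by at most
\[
\|f(\|\xt\|g)-f(g)\|_{L^2}+|\bm b^\top\xt|\max_i\|y_i^2\|_{L^2}=o(1).\qedhere
\]
\end{proof}

The lemma applies to selected prompts because the selection is independent of the task and the noise.

\paragraph{The design problem.}
In the setting of Result~\ref{res:stair}, put $\omega=\alpha(2\beta)^m$ and
\begin{equation}
F(\nu)=\bar\rho-\sum_{j=2}^ma_j^2\chi^j+a_m^2\big(\sqrt\omega\,\nu(t^m)-\chi^{m/2}\big)^2+V(\nu).
\end{equation}

\begin{lem}{Optimal design}\label{lem:design}
The infimum of $F$ over $\mathcal M_m$ is the right-hand side of \eqref{eq:stair}. It is unchanged if we restrict to nonzero measures with finite support in $(-1,1)$. The assertions about $S_m$ in Result~\ref{res:stair} hold.
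\end{lem}

\begin{proof}
Minimising the last two terms of $F$ over the multiples of a fixed $\nu\ne0$ gives
\[
\frac{a_m^2\chi^m}{1+\omega a_m^2\,\nu(t^m)^2/V(\nu)} .
\]
This proves the first claim.

The bound $\bar\rho S_m\le1$ follows from $|\nu(t^m)|\le\|\nu\|$. Let $\mathsf T_j$ be the Chebyshev polynomials, so that $\mathsf T_m$ has leading coefficient $2^{m-1}$. Let $\nu_m$ put mass $(-1)^i/m$ at $\cos(i\pi/m)$ for $0\le i\le m$, with the two end masses halved. Discrete cosine orthogonality gives $\nu_m(\mathsf T_j)=0$ for $j<m$ and $\nu_m(\mathsf T_m)=\|\nu_m\|=1$. Hence $\bar\rho S_m\ge4^{1-m}$. The polynomial $\mathsf T_m$ contains only monomials with the parity of $m$. Under the parity hypothesis, every $\nu\in\mathcal M_m$ therefore has $|\nu(t^m)|=2^{1-m}|\nu(\mathsf T_m)|\le2^{1-m}\|\nu\|$, which gives equality.

Finally, the vector $(\nu(t^j))_{0\le j\le m}$ lies in $\|\nu\|$ times the convex hull of $\{\pm(t^j)_{0\le j\le m}:|t|\le1\}$. By Carath\'eodory's theorem, a finitely supported measure has the same moments and no larger total variation. Contracting its support by a factor close to one preserves $\mathcal M_m$ and changes $F$ arbitrarily little. The zero measure is approximated by small multiples of a contracted $\nu_m$.
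\end{proof}

We will use one more estimate in both bounds. Set $r=\sqrt{2\log N/d}$, which tends to zero. Suppose that $\bp_i=\xi_i\bv+\eta_i\be$ with $|\xi_i|,|\eta_i|\le r$, and that $\sum_i|c_i\xi_i|=O(1)$. Telescoping gives $\|\bp_i^{\otimes j}-(\eta_i\be)^{\otimes j}\|\le j|\xi_i|(2r)^{j-1}$. Hence, for each fixed $j\ge2$,
\begin{equation}
\sum_ic_i\bp_i^{\otimes j}=\Big(\sum_ic_i\eta_i^j\Big)\be^{\otimes j}+o(1).
\label{eq:flat}
\end{equation}

\section{Lower bounds}\label{app:lower}

We use four standard facts. Let $Y$ be a $d\times\ell$ matrix with independent $\cN(0,1/d)$ entries, and let $\circ$ denote the entrywise product.
\begin{enumerate}
\item[(i)] For fixed $j\ge2$, $\|(Y^\top Y)^{\circ j}-J_j\|_{\mathrm{op}}\to0$ in probability, where $J_2=I+\bm1\bm1^\top/d$ and $J_j=I$ for $j\ge3$. This is Theorem~2.1 of \citet{elkaroui2010} for the kernel $t^j$.
\item[(ii)] $\Pr(\|Y\|_{\mathrm{op}}>1+\sqrt{\ell/d}+t)\le e^{-dt^2/2}$ \citep{davidson2001}.
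\item[(iii)] If $\Pr(Y\in\mathcal T)\ge1/2$, the Frobenius distance from $Y$ to $\mathcal T$ exceeds $t$ with probability at most $e^{-dt^2/2}$ \citep{borell1975}.
\item[(iv)] Entrywise products of positive semidefinite matrices are positive semidefinite, and $\|B\circ B'\|_{\mathrm{op}}\le\|B\|_{\mathrm{op}}\|B'\|_{\mathrm{op}}$ \citep[Chapter~5]{horn1991}.
\end{enumerate}

A selector can cancel the fluctuations of the linear mode, as we will see in Appendix~\ref{app:upper}. The next lemma limits such cancellation in every higher mode.

\begin{lem}{Nonlinear noise survives selection}\label{lem:noise}
Suppose that $\log N=o(d)$. There are events for the pool, with probability tending to one, on which the following holds. For every fixed $j\ge2$ and $C>0$,
\[
\Big\|\sum_{i=1}^\ell c_i\,(P_{\Pi^\perp}\x_i)^{\otimes j}\Big\|^2
\ge\frac{\|\bc\|_1^2}{\ell}+\delta_{j2}\,\frac{(\sum_ic_i)^2}{d}-o(1),
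\]
uniformly over all selections $\x_1,\dots,\x_\ell$, all two-dimensional subspaces $\Pi$, and all $\bc$ with $\|\bc\|\le C$.
\end{lem}

\begin{proof}
We first show that every selection is close to a typical matrix. Let $K=2+\sqrt\alpha$. By (i) and (ii), there are $\epsilon_d\to0$ and $j_d\to\infty$ such that the closed set
\[
\mathcal T=\big\{Y:\ \|Y\|_{\mathrm{op}}\le K,\ \ \|(Y^\top Y)^{\circ j}-J_j\|_{\mathrm{op}}\le\epsilon_d\ \text{ for }2\le j\le j_d\big\}
\]
has probability at least $1/2$. Put $\delta=2\sqrt{\log N/d}$, so that $\delta\to0$ and $\delta\ell\to\infty$. Apply (iii) with $t^2=\delta^2\ell$ to each of the at most $N^\ell$ ordered selections. With probability at least $1-N^{-\ell}$, every selected matrix $X=[\x_1\cdots\x_\ell]$ can be written as
\[
X=Y+\Delta,\qquad Y\in\mathcal T,\qquad\|\Delta\|_F^2\le\delta^2\ell .
\]

Next we project away the directions in which the selection or the weights are exceptional. Order the selection so that $|c_1|\ge|c_2|\ge\cdots$. Consider the integers of the form $L=4^a\lceil\delta\ell\rceil$, $a=0,1,\dots$, with $L\le\sqrt\delta\,\ell$. Their number tends to infinity, and the intervals $(L,4L]$ are disjoint. One of them therefore satisfies
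\begin{equation}
\sum_{L<i\le4L}c_i^2=o(1).
\label{eq:gap}
\end{equation}
Let $P$ be the orthogonal projection whose kernel is spanned by $\Pi$, by $\x_1,\dots,\x_L$, and by the top $L$ left singular vectors of $\Delta$. This kernel has dimension at most $3L$, and $\|P\Delta\|_{\mathrm{op}}^2\le\delta^2\ell/L\le\delta$. Let $\bc'$ be $\bc$ with its first $L$ entries set to zero, and put $G_0=Y^\top PY$. Applying the contraction $P^{\otimes j}$ and then (iv), we find that the left-hand side of the lemma is at least
\begin{equation}
\bc'^\top(X^\top PX)^{\circ j}\bc'=\bc'^\top G_0^{\circ j}\bc'+o(1).
\label{eq:projected}
\end{equation}

It remains to remove $P$. Let $G=Y^\top Y$ and $G_1=G-G_0\succeq0$. Then
\[
G^{\circ j}-G_0^{\circ j}=G_1\circ B,\qquad B=\sum_{a=0}^{j-1}G^{\circ a}\circ G_0^{\circ(j-1-a)} .
\]
Each summand is an entrywise product of $j-1\ge1$ matrices of operator norm at most $K^2$, so $\|B\|_{\mathrm{op}}\le jK^{2j-2}$. By (iv), $G_1\circ(\|B\|_{\mathrm{op}}I-B)\succeq0$. The diagonal entries of $G_1$ lie in $[0,K^2]$, and their sum is at most $3LK^2$. Since the $c_i^2$ are nonincreasing,
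\[
\bc'^\top(G_1\circ B)\bc'
\le\|B\|_{\mathrm{op}}\sum_{i>L}c_i^2(G_1)_{ii}
\le jK^{2j}\sum_{L<i\le4L}c_i^2=o(1),
\]
by \eqref{eq:gap}. Thus \eqref{eq:projected} is at least $\bc'^\top J_j\bc'-o(1)$. The lemma follows from $\|\bc'\|^2\ge\|\bc'\|_1^2/\ell$ and $\|\bc-\bc'\|_1\le C\sqrt L=o(\sqrt\ell)$.
\end{proof}

\begin{proof}[Proof of the lower bounds in Results~\ref{res:floor} and~\ref{res:stair}]
A fixed nonzero gain preserves admissibility and $\chi$, so we may take $\theta=1$. Call an outcome of the query and pool \emph{good} if $\xt\in\mathcal Q_d$, the event of Lemma~\ref{lem:noise} holds, and every pool element satisfies
\[
|\bv^\top\z|\le r,\qquad|\be^\top\z|\le r,\qquad\big|\|\z\|-1\big|\le3r .
\]
Good outcomes have probability tending to one. Indeed, $\bv$ and $\be$ are independent of the pool, $\Pr(|g|>\sqrt{2\log N})\le1/(N\sqrt{\pi\log N})$, and the norm bound follows from Gaussian concentration and a union bound.

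By Lemma~\ref{lem:risk}, it suffices to bound $\liminf R$ along an arbitrary sequence of good outcomes and selections. We may pass to a subsequence on which $R$ converges to this lower limit, and assume that the limit is finite. Then $\|\bc\|^2\le R/\rho=O(1)$.

Write $\xi_i=\bv^\top\x_i$ and $\eta_i=\be^\top\x_i$. By \eqref{eq:predictor}, $c_i=(d/\ell)\|A^\top\xt\|\,\xi_i$, so
\[
\sum_i|c_i\xi_i|=\frac{\ell\,\|\bc\|^2}{d\,\|A^\top\xt\|}=O(1).
\]
Define the signed measure $\nu_d=\ell^{-1/2}\sum_ic_i\delta_{\eta_i/r}$ on $[-1,1]$. It satisfies $\|\nu_d\|\le\|\bc\|_1/\sqrt\ell\le\|\bc\|$. For fixed $j\ge0$, we have $a_j(\|\x_i\|)=a_j+o(1)$ uniformly in $i$, and hence
\begin{equation}
\mu_j:=\langle T_j,\be^{\otimes j}\rangle=\sqrt\ell\,r^j\big(a_j\nu_d(t^j)+o(1)\big).
\label{eq:mu}
\end{equation}
Moreover $|\mu_j|\le\sqrt R+|a_j|=O(1)$ by \eqref{eq:risk}.

Fix $j\ge2$ and project $T_j-a_j\q^{\otimes j}$ onto the orthogonal subspaces $\Pi^{\otimes j}$ and $(\Pi^\perp)^{\otimes j}$. On the first we use \eqref{eq:flat} and \eqref{eq:pythagoras}, and on the second we use Lemma~\ref{lem:noise}, in both cases with the weights $c_ia_j(\|\x_i\|)$. This gives
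\begin{equation}
\|T_j-a_j\q^{\otimes j}\|^2\ge(\mu_j-a_j\chi^{j/2})^2+a_j^2\big(1-\chi^j+\|\nu_d\|^2+\delta_{j2}\,\alpha\,\nu_d(1)^2\big)-o(1).
\label{eq:modewise}
\end{equation}
Sum over $2\le j\le J$ in \eqref{eq:risk}, let $d\to\infty$, and then let $J\to\infty$. We obtain $\lim R\ge e_{\mathrm{floor}}(\chi)$, as required for Result~\ref{res:floor}.

In the setting of Result~\ref{res:stair}, $\sqrt\ell\,r^j$ tends to $\infty$ for $j<m$, to $\sqrt\omega$ for $j=m$, and to $0$ for $j>m$. Pass to a further subsequence on which $\nu_d$ converges weakly to some $\nu$, so that $\|\nu\|\le\liminf\|\nu_d\|$. Since each $\mu_j$ is bounded, \eqref{eq:mu} shows that $\nu\in\mathcal M_m$. It also shows that $\mu_m\to a_m\sqrt\omega\,\nu(t^m)$ and that $\mu_j\to0$ for $j>m$. Summing \eqref{eq:modewise} as before and using $\rho\|\bc\|^2\ge\rho\|\nu_d\|^2$ gives $\lim R\ge F(\nu)$. Lemma~\ref{lem:design} completes the proof.
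\end{proof}

\section{Construction of the selector}\label{app:upper}

\begin{lem}{Realising a design}\label{lem:construction}
In the setting of Result~\ref{res:stair}, let $\nu\in\mathcal M_m$ be nonzero with finite support in $(-1,1)$. Then
\begin{equation}
\limsup_{d\to\infty}\cE_N(\Gamma)\le F(\nu)+\frac{a_1^2}{\gamma_2}\big(\alpha\|\nu\|^2-\gamma_1\big)^2 .
\label{eq:upper}
\end{equation}
\end{lem}

\begin{proof}
We prescribe three coordinates of each example. The $\bv$-coordinate sets its weight, the $\be$-coordinate realises the design, and a third coordinate balances the linear mode. Until Step~5, fix $\xt\in\mathcal Q_d$; all estimates are uniform over such queries. Note that $r\asymp d^{-1/(2m)}$.

\emph{Step 1: weights and displacements.}
Fix $m$ distinct points of $(-1,1)$. By Vandermonde inversion, they support a signed measure $\nu_d'$ with $\nu'_d(t^j)=\chi^{j/2}/(\sqrt\ell\,r^j)$ for $0\le j<m$, and $\|\nu_d'\|\to0$. Put $\nu_d=\nu+\nu_d'$. Its atoms lie in a fixed set of $n_0$ points of $[-t_*,t_*]$, where $t_*<1$.

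Divide the $\ell$ positions among the atoms so that atom $t$ receives $\ell_t\ge(\ell-n_0)|\nu_d(\{t\})|/\|\nu_d\|$ of them. For a position $i$ assigned to $t$, set
\[
c_i=\frac{\sqrt\ell\,\nu_d(\{t\})}{\ell_t},\qquad
\xi_i=\frac{\ell\,c_i}{d\,\|A^\top\xt\|},\qquad
\eta_i=rt,\qquad
\bp_i=\xi_i\bv+\eta_i\be .
\]
An example with $\bv$-coordinate $\xi_i$ receives weight $c_i$ in \eqref{eq:predictor}. We have $\|\bc\|_1=\sqrt\ell\,\|\nu_d\|$ and $\max_i|c_i|\le\sqrt\ell\,\|\nu_d\|/(\ell-n_0)$. Thus $c_i,\xi_i=O(d^{-1/2})$ and $\|\bc\|\to\|\nu\|$. The moments $\tilde\mu_j=\sum_ic_i\eta_i^j=\sqrt\ell\,r^j\nu_d(t^j)$ satisfy
\begin{equation}
\tilde\mu_j=\chi^{j/2}\ \ (j<m,\ a_j\ne0),\qquad
\tilde\mu_m\to\sqrt\omega\,\nu(t^m),\qquad
\tilde\mu_j\to0\ \ (j>m).
\label{eq:moments}
\end{equation}
Also $\tilde\mu_0^2/d\to\alpha\,\nu(1)^2$.

\emph{Step 2: ideal examples and the modes $j\le1$.}
We define unit vectors $\tx_i$ recursively. Let $\lambda=(\log d)/\sqrt d$ and $\bm s_i=\sum_{a\le i}c_a(\tx_a-\bp_a)$, with $\bm s_0=\bm0$. Let $\bm o_i=-\operatorname{sign}(c_i)\,\bm s_{i-1}/\|\bm s_{i-1}\|$, or a fixed unit vector of $\Pi^\perp$ if $\bm s_{i-1}=\bm0$. Put $U_i=\Pi\oplus\R\bm o_i$ and
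\[
\bar\bp_i=\bp_i+\lambda\bm o_i,\qquad
\tx_i=\bar\bp_i+\sqrt{1-\|\bar\bp_i\|^2}\;\bm\zeta_i ,
\]
where $\bm\zeta_i$ is uniform on the unit sphere of $U_i^\perp$, conditionally on the past. By induction, $\bm s_i$ and $\bm o_i$ lie in $\Pi^\perp$. Let $\tilde R$ be the value of \eqref{eq:risk} for these examples and the weights $\bc$.

By construction,
\[
\|\bm s_i\|^2\le\|\bm s_{i-1}\|^2-2\lambda|c_i|\,\|\bm s_{i-1}\|+c_i^2 .
\]
The norm can increase only when $\|\bm s_{i-1}\|<|c_i|/(2\lambda)$, and then by at most $|c_i|$. Hence $\|\bm s_\ell\|=O(1/\log d)$ for every outcome, and
\[
\sum_ic_i\tx_i=\frac{\alpha\|\nu\|^2}{\sqrt{\gamma_2}}\,\bv+\tilde\mu_1\be+o(1).
\]
By \eqref{eq:angles} and \eqref{eq:moments}, the $j=1$ term of $\tilde R$ tends to the last term of \eqref{eq:upper}. The $j=0$ term is $a_0^2(\tilde\mu_0-1)^2=0$.

\emph{Step 3: the modes $j\ge2$.}
Let $M_{ij}$ be the conditional mean of $\tx_i^{\otimes j}$ given the past, and let $\tx_i'$ be a conditionally independent copy of $\tx_i$. The variable
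\[
Z=\tx_i^\top\tx_i'-\|\bp_i\|^2=\lambda^2+(1-\|\bar\bp_i\|^2)\,\bm\zeta_i^\top\bm\zeta_i'
\]
has a conditional law that does not depend on the past. It satisfies $\E Z=\lambda^2$, $\E Z^2=(1+o(1))/d$ and $\E|Z|^a=O(d^{-a/2})$ for fixed $a$. Since $\tx_i^\top\bp_i=\|\bp_i\|^2=O(r^2)$ and $r^2\lambda^2=o(1/d)$, the binomial theorem gives
\[
\|M_{ij}-\bp_i^{\otimes j}\|^2=\E(\|\bp_i\|^2+Z)^j-\|\bp_i\|^{2j}=\frac{\delta_{j2}+o(1)}{d}
\]
for fixed $j\ge2$. The matrix $M_{i2}-\bp_i^{\otimes2}$ has trace $1-\|\bp_i\|^2$, so expanding the square gives $\|M_{i2}-\bp_i^{\otimes2}-I_d/d\|^2=o(1/d)$. These bounds are deterministic and uniform in $i$. Using $\|\bc\|_1=O(\sqrt d)$ and \eqref{eq:flat}, we obtain
\[
\sum_ic_iM_{ij}=\tilde\mu_j\be^{\otimes j}+\delta_{j2}\,\frac{\tilde\mu_0}{d}I_d+o(1).
\]
The term in $I_d$ has squared norm $\tilde\mu_0^2/d$, and its inner products with $\be^{\otimes2}$ and $\q^{\otimes2}$ tend to zero. The remainder $\sum_ic_i(\tx_i^{\otimes j}-M_{ij})$ is a sum of martingale differences, so it has mean zero and mean square at most $\|\bc\|^2$. If $a_j\ne0$, then $\tilde\mu_j$ is bounded, and \eqref{eq:pythagoras} gives
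\begin{equation}
\E\Big\|\sum_ic_i\tx_i^{\otimes j}-\q^{\otimes j}\Big\|^2
\le(\tilde\mu_j-\chi^{j/2})^2+1-\chi^j+\|\nu\|^2+\delta_{j2}\,\alpha\,\nu(1)^2+o(1).
\label{eq:modeupper}
\end{equation}
For all $j\ge2m$, we have $\|M_{ij}\|^2\le\E(\tx_i^\top\tx_i')^{2m}=O(r^{4m})=O(d^{-2})$. The left-hand side of \eqref{eq:modeupper} is therefore bounded uniformly in $j\ge2m$ and $d$. We may multiply by $a_j^2$ and sum over $j$ by dominated convergence. With \eqref{eq:moments} and Step~2, this shows that $\limsup\E\tilde R$ is at most the right-hand side of \eqref{eq:upper}.

\emph{Step 4: finding the examples in the pool.}
Take $\ell$ disjoint blocks of $\lfloor N/\ell\rfloor$ pool elements. At position $i$, let $\x_i$ be the first element $\z$ of block $i$ with
\begin{equation}
\|P_{U_i}\z-\bar\bp_i\|\le d^{-3},\qquad
\Big|\|P_{U_i^\perp}\z\|-\sqrt{1-\|\bar\bp_i\|^2}\Big|\le d^{-3}.
\label{eq:accept}
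\end{equation}
If there is none, take the first element of the block. In either case, let $\bm\zeta_i$ be the direction of $P_{U_i^\perp}\x_i$. Block $i$ is independent of the past, and the direction of $P_{U_i^\perp}\z$ is independent of both quantities in \eqref{eq:accept}. Hence $\bm\zeta_i$ has exactly the law required in Step~2.

The two conditions in \eqref{eq:accept} are independent. The first has probability at least $\exp(-d\|\bar\bp_i\|^2/2-O(\log d))$, where $d\|\bar\bp_i\|^2/2\le t_*^2\log N+O(\log^2d)$. For the second, $\|P_{U_i^\perp}\z\|$ has density proportional to $u^{d-4}e^{-du^2/2}$. This density is at least a positive constant at its mode $\sqrt{1-4/d}$, and its logarithm has second derivative $O(d)$ near $1$. The target radius is within $O(r^2)$ of the mode, so the second condition has probability at least $\exp(-O(dr^4+\log d))=N^{-o(1)}$. Each element is thus accepted with probability at least $N^{-t_*^2-o(1)}$. The probability that some block has no acceptable element is at most $\ell\exp(-N^{1-t_*^2-o(1)})$.

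Call the selection \emph{successful} if every block has an acceptable element and all pairwise cosines among $\q,\z_1,\dots,\z_N$ have absolute value at most $1/4$. The latter condition fails with probability $e^{-\Omega(d)}$. On success, $\|\x_i-\tx_i\|\le2d^{-3}$, and the actual weights are $c_i+O(d^{-3})$.

To compare $R$ with $\tilde R$, let $\mathcal K(\x,\x')=\E[f(\w^\top\x)f(\w^\top\x')]$. The sum over $j$ in \eqref{eq:risk} equals $\sum_{i,i'=0}^\ell c_ic_{i'}\mathcal K(\x_i,\x_{i'})$, where $\x_0=\q$ and $c_0=-1$. Differentiating the Gaussian density under the integral shows that $\mathcal K(\x,\x')$ is a smooth function of the Gram matrix of $(\x,\x')$ wherever that matrix is nonsingular. Likewise $\mathcal K(\x,\x)$ is smooth in $\|\x\|>0$. On success, each kernel entry is therefore bounded and differs from its ideal value by $O(d^{-3})$. It follows that
\[
|R-\tilde R|=O\big(d^{-3}\|\bc\|_1^2+d^{-3}\ell\|\bc\|_1\big)=o(1).
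\]

\emph{Step 5: exceptional events.}
For $\xt\in\mathcal Q_d$, the conditional error is bounded by a polynomial in $d$ and $\max_i\|\x_i\|$. Each $\x_i$ either has norm at most $2$ or is first in its block, so this bound has a second moment that is polynomial in $d$. The probability of failure is smaller than every power of $1/d$. By Cauchy--Schwarz, failure contributes $o(1)$ to the error.

For $\xt\notin\mathcal Q_d$, select the first $\ell$ pool elements. The moment identities \eqref{eq:iid} below, which concern only independent prompts, bound the conditional error by $C(1+\|\xt\|^C+\|\Gamma^\top\xt\|^2)$. This has bounded second moment, because $\E\|\Gamma^\top\xt\|^4\le3\|\Gamma\|_F^4/d^2$. These queries therefore also contribute $o(1)$. Lemma~\ref{lem:risk} now gives \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Results~\ref{res:floor} and~\ref{res:stair}]
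For $\theta\Gamma$, the last term of \eqref{eq:upper} becomes $a_1^2(\alpha\|\nu\|^2/\theta-\gamma_1)^2/\gamma_2$. If $\gamma_1\ne0$, it vanishes at $\theta=\alpha\|\nu\|^2/\gamma_1$. If $\gamma_1=0$, it tends to zero as $\theta\to\infty$. Lemma~\ref{lem:design} then gives Result~\ref{res:stair}.

Now suppose that $\log N=d^{1-o(1)}$. For every fixed $m$, the pool eventually contains a subpool of size $\lceil\exp(d^{1-1/m})\rceil$. Applying Result~\ref{res:stair} to it and letting $m\to\infty$ gives $e^*_N(\Gamma)=e_{\mathrm{floor}}(\chi)$. For the unchanged gain with $\gamma_1>0$, choose a nonzero $\nu$ on $m+2$ points of $(-1,1)$ that annihilates all polynomials of degree at most $m$. Scale it so that $\|\nu\|^2=\gamma_1/\alpha$. The right-hand side of \eqref{eq:upper} is then $\bar\rho-\sum_{j=2}^{m-1}a_j^2\chi^j+\bar\rho\gamma_1/\alpha$, and we again let $m\to\infty$.
\end{proof}

\section{Independent prompts and pretraining}\label{app:pretrain}

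This appendix proves Result~\ref{res:pretrain}. We follow the moment calculation of \citet{letey2026nonlinear}, keeping the dependence on $\sigma=\|\w\|/\sqrt d$ exact. For an independent prompt, let $\bu=(d/\ell)\sum_iy_i\x_i$ and $s=\ell^{-1}\sum_iy_i^2$. Write $\hat\w=\w/\|\w\|$ and $\rho_f(\sigma)=\rho+\E f(\sigma g)^2$. Splitting each covariate into its components along and orthogonal to $\w$ gives, conditionally on $\w$,
\begin{equation}
\begin{gathered}
\E\bu=d\,\E[y_{\mathrm{test}}\xt]=a_1(\sigma)\w,\qquad\E s=\rho_f(\sigma),\\
\operatorname{Cov}(\bu)=\frac d\ell\big(\rho_f(\sigma)I_d+\phi_1(\sigma)\hat\w\hat\w^\top\big),\qquad
\operatorname{Cov}(\bu,s)=\frac{\sqrt d}{\ell}\phi_2(\sigma)\hat\w,\qquad
\operatorname{Var}(s)=\frac{\phi_3(\sigma)}{\ell}.
\end{gathered}
\label{eq:conditional}
\end{equation}
Here, with $y=f(\sigma g)+\varepsilon$, we have $\phi_1=\operatorname{Var}(yg)-\E y^2$, $\phi_2=\operatorname{Cov}(yg,y^2)$ and $\phi_3=\operatorname{Var}(y^2)$. These functions, as well as $\sigma a_1(\sigma)$ and $\rho_f(\sigma)$, are bounded by polynomials in $\sigma$.

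\paragraph{Part (a).}
Average over $\w\sim\cN(\bm0,I_d)$. Since $\sigma\to1$ in probability with all moments bounded, rotation invariance gives
\begin{equation}
\E[\bu\bu^\top]=\big(a_1^2+\rho_f/\alpha+o(1)\big)I_d,\qquad\E[\bu s]=\bm0,\qquad\E s^2=O(1).
\label{eq:iid}
\end{equation}
In the same way, $d\,\E[y_{\mathrm{test}}\xt\bu^\top]=(a_1^2+o(1))I_d$ and $\E[y_{\mathrm{test}}\xt s]=\bm0$. The prediction is $\xt^\top(A\bu+\bm bs)$, and $\|\bm b\|^2/d\to0$. Hence
\begin{equation}
\cE_\ell(\theta\Gamma)\to\rho_f-2\theta a_1^2\gamma_1+\theta^2\gamma_2\,(a_1^2+\rho_f/\alpha).
\label{eq:iiderror}
\end{equation}
Taking the infimum over $\theta$ proves (a).

\paragraph{Part (b).}
Let $W$ be the $d\times k$ matrix of pretraining tasks and put $C_k=WW^\top/k$. Almost surely, $\|C_k\|_{\mathrm{op}}$ is bounded and $\sigma\to1$ uniformly over the $k$ tasks. Also almost surely, the spectral distribution of $C_k$ converges to $\pi_\kappa$, which has mass $(1-\kappa)_+$ at zero \citep{mp1967}.

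Let $\bm h=(\bu^\top,s)^\top$, and take expectations over the pretraining distribution. The normal equations are $\Gamma^*M=Q$, where $M=\E[\bm h\bm h^\top]$ and $Q=d\,\E[y_{\mathrm{test}}\xt\bm h^\top]$. By \eqref{eq:conditional}, up to errors that vanish in operator norm,
\[
M=DD^\top+\frac{\rho_f}{\alpha}\begin{bmatrix}I_d&\bm0\\\bm0^\top&0\end{bmatrix},\qquad
Q=\begin{bmatrix}I_d&\bm0\end{bmatrix}DD^\top,\qquad
D=\frac1{\sqrt k}\begin{bmatrix}a_1W\\\rho_f\bm1^\top\end{bmatrix}.
\]
For example, the average of $\phi_1\hat\w\hat\w^\top$ over the tasks has operator norm $O(\|C_k\|_{\mathrm{op}}/d)$. For any $(\x,t)\in\R^{d+1}$, we have $\|D^\top(\x,t)\|\ge\rho_f|t|-C\|\x\|$. Together with the second term of $M$, this bounds the least eigenvalue of $M$ away from zero. Thus $\|\Gamma^*\|_{\mathrm{op}}=O(1)$.

Block inversion shows that the first $d$ columns of $\Gamma^*$ equal
\[
C_k\Big(C_k+\frac{\rho_f}{\alpha a_1^2}I_d\Big)^{-1}
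\]
plus a matrix of rank at most two and bounded operator norm, plus a matrix of vanishing operator norm. Neither correction affects the limiting normalised traces, which proves the formulas for $\gamma_1$ and $\gamma_2$. Since $\pi_\kappa$ is not a point mass, $\gamma_1^2<\gamma_2$. As $\alpha\to\infty$, both $\gamma_1$ and $\gamma_2$ tend to $\pi_\kappa((0,\infty))=\min(\kappa,1)$, so $\chi\to(1-\kappa)_+$.

\paragraph{Part (c).}
The first limit is \eqref{eq:iiderror} with $\theta=1$. For the second, note that $0<\gamma_1\le1$. Result~\ref{res:floor} places the upper and lower limits of $\cE_N(\Gamma^*)$ between $e_{\mathrm{floor}}(\chi)$ and $e_{\mathrm{floor}}(\chi)+\bar\rho/\alpha$. The function $e_{\mathrm{floor}}$ is continuous on $[0,1]$, so letting $\alpha\to\infty$ completes the proof. \qed

\end{document}
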